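\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\global\parskip 6pt
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}

\title[The convex term in mixed variational inequalities]{How the Convex Term Governs $h$-Pseudomonotonicity and Forward-Backward-Forward Dynamics for Mixed Variational Inequalities}
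\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\keywords{Mixed variational inequalities; $h$-pseudomonotone operator; quasimonotone operator; dynamical system; weak continuity.\\
{\rm 2020} {\it Mathematics Subject Classification}: 47H05; 47J20; 49J40; 34G20}

\begin{abstract}
We study how the class of $h$-pseudomonotone operators on a real Hilbert space depends on the convex function $h$. First, we characterize the functions $h$ for which every Lipschitz $h$-pseudomonotone operator is monotone on the domain of $h$. They include the $\ell^1$-norm on $\ell^2$, and the total variation and the entropy on $L^2$. Next, we characterize the functions $h$ for which the forward-backward-forward dynamical system converges weakly on every solvable Lipschitz $h$-pseudomonotone mixed variational inequality, with no weak continuity assumption. This happens if and only if $h$ is nowhere locally affine on its domain, or bounded subsets of the domain are relatively compact. In the first case $h$-quasimonotonicity suffices. Finally, we give examples, among them a complete classification of convex integral functionals of the form $\int j(x(s))\,ds$.
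\end{abstract}
\maketitle

\section{Introduction}
\noindent Mixed variational inequalities model equilibrium problems in which an operator acts together with a nonsmooth convex term, such as a friction law, a constraint or a regularizer. In convergence theory the convex term is usually left arbitrary, and the effort goes into weakening the assumptions on the operator. We show that the convex term decides how much those weaker assumptions achieve.

\noindent Let $\HH$ be a real Hilbert space, let $\TT:\HH\to\HH$ be Lipschitz continuous, and let $h:\HH\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with effective domain $\DD$. The mixed variational inequality (MVI) asks for $\bar x\in\DD$ such that
\begin{equation}\label{MVI}
\ip{\TT\bar x}{v-\bar x}+h(v)-h(\bar x)\ge0\qquad\forall v\in\DD.
\end{equation}
We denote its solution set by $S$. A closed convex constraint set $\CC$ is included by adding its indicator function $\delta_\CC$ to $h$. The choice $h=\delta_\CC$ gives the classical variational inequality problem (VIP).

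\noindent A standard method for \eqref{MVI} is the forward-backward-forward splitting of Tseng \cite{Tseng}. Its continuous version, system \eqref{DS} below, was introduced for monotone inclusions by Banert and Bo\c{t} \cite{Banert}. Bo\c{t} \textit{et al.} \cite{BCV} proved that the trajectories converge weakly for the VIP when $\TT$ is pseudomonotone on $\HH$ and sequentially weakly continuous. Zhang and Liu \cite{ZL} treated quasimonotone VIPs. They assume that a Minty solution exists, that $\|\TT(\cdot)\|$ is sequentially weakly lower semicontinuous, and that the zeros of $\TT$ which are not Minty solutions are separated.

\noindent Recently, Nwakpa \textit{et al.} \cite{NIO} studied the system for the MVI. Their Lyapunov estimates hold for $h$-pseudomonotone operators, and they obtain exponential stability for $h$-strongly pseudomonotone ones. Their example $\TT u=4-u$, with $h(u)=u^2$ on $[3,5]$, shows that an $h$-pseudomonotone operator need not even be pseudomonotone. Their weak convergence theorem assumes sequential weak continuity, and its proof uses monotonicity to identify the weak cluster points.

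\noindent Since $h$-pseudomonotonicity is a property of the pair $(\TT,h)$, it is natural to fix $h$ and ask the following.
\begin{quote}
\emph{For which $h$ is $h$-pseudomonotonicity really weaker than monotonicity, and for which $h$ is it enough, by itself, to make the trajectories converge?}
\end{quote}
We have not found this question in the literature. The results closest to its first half are those of He \cite{He}, Isac and Motreanu \cite{IM} and Hadjisavvas \cite{Had}. They deduce monotonicity from generalized monotonicity of a whole family of translates $\TT+w$, which amounts to letting $h$ range over a family of linear functions. Here there is only one function $h$.

\noindent We answer both halves of the question for every $h$. Our contributions are the following.
\begin{itemize}
\item Every Lipschitz $h$-pseudomonotone operator is monotone on $\DD$ if and only if $h$ is \emph{serrated} (Theorem \ref{rigid}). Roughly, this means that every segment in $\DD$ can be approximated by polygonal lines along almost all of which $h$ climbs steeply. For such $h$, the $h$-quasimonotone operators are monotone too, and the $h$-strongly pseudomonotone ones are strongly monotone.
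\item If $h$ is \emph{nowhere flat}, that is, nowhere locally affine on $\DD$, the trajectories converge weakly for every solvable problem with a Lipschitz $h$-quasimonotone operator (Theorem \ref{conv}). No analogue of the three extra assumptions of \cite{ZL} is needed. For arbitrary $h$, the same theorem replaces monotonicity by $h$-pseudomonotonicity in the weak convergence result of \cite{NIO}. It also gives convergence of the values of $h$ and a criterion for strong convergence.
\item For $h$-pseudomonotone problems, weak continuity can be dropped if and only if $h$ is nowhere flat or bounded subsets of $\DD$ are relatively compact (Theorem \ref{char}). For every other $h$ we construct a trajectory whose weak cluster points form a circle containing no solution.
\item We decide both properties for all functionals $\int_0^1j(x(s))\,ds$ on $L^2(0,1)$ (Example \ref{integral}).
\end{itemize}

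\noindent Section \textbf{\ref{pre}} contains definitions and auxiliary lemmas. The theorems are proved in Section \textbf{\ref{main}} and applied to concrete functions in Section \textbf{\ref{examples}}. Section \textbf{\ref{concl}} concludes.

\section{Preliminaries}\label{pre}
\noindent Throughout, $h$ is proper, convex and lower semicontinuous, with domain $\DD$. Weak convergence is denoted by $\rightharpoonup$, the open ball by $\BB(c,r)$, and $\max\{r,0\}$ by $r_+$. We use standard convex analysis \cite{BC}. In particular, $h$ is weakly lower semicontinuous and is continuous on every closed segment contained in $\DD$. For $u,v\in\DD$ we put
\[
F(u,v):=\ip{\TT u}{v-u}+h(v)-h(u),
\]
so that
\begin{equation}\label{sum}
F(u,v)+F(v,u)=-\ip{\TT v-\TT u}{v-u}.
\end{equation}

\begin{definition}
Let $\mu>0$. With each condition required for all $u,v\in\DD$, the operator $\TT$ is called
\begin{enumerate}
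\item[(i)] monotone on $\DD$ if $\ip{\TT v-\TT u}{v-u}\ge0$;
\item[(ii)] $\mu$-strongly monotone on $\DD$ if $\ip{\TT v-\TT u}{v-u}\ge\mu\|v-u\|^2$;
\item[(iii)] $h$-strongly pseudomonotone with modulus $\mu$ if $F(u,v)\ge0$ implies $F(v,u)\le-\mu\|v-u\|^2$;
\item[(iv)] $h$-pseudomonotone if $F(u,v)\ge0$ implies $F(v,u)\le0$;
\item[(v)] $h$-quasimonotone if $F(u,v)>0$ implies $F(v,u)\le0$.
\end{enumerate}
Following \cite{NIO}, we say that the \emph{general monotonicity condition} holds if $F(v,\bar x)\le0$ for all $v\in\DD$ and $\bar x\in S$.
\end{definition}

\noindent Clearly (iii)$\Rightarrow$(iv)$\Rightarrow$(v), and (iv) implies the general monotonicity condition. By \eqref{sum}, (i)$\Rightarrow$(iv) and (ii)$\Rightarrow$(iii).

\begin{definition}
A \emph{chain} from $u$ to $v$ is a finite sequence $u=p_0,\dots,p_n=v$ in $\DD$. Its \emph{links} are the ordered pairs $(p_i,p_{i+1})$. A link $(p,q)$ has length $\|q-p\|$, and it is \emph{$L$-steep} if $h(q)-h(p)\ge L\|q-p\|$. We say that
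\begin{enumerate}
\item[(i)] $h$ is \emph{serrated} if, for all $u,v\in\DD$ and $L,\varepsilon>0$, there is a chain from $u$ to $v$ of total length at most $\|v-u\|+\varepsilon$ in which the links that are not $L$-steep have total length at most $\varepsilon$;
\item[(ii)] $h$ is \emph{nowhere flat} if there is no open ball $\BB$ meeting $\DD$ such that $h$ agrees on $\DD\cap\BB$ with a continuous affine function on $\HH$;
\item[(iii)] $h$ has the \emph{Kadec--Klee property} if $z_n\rightharpoonup z\in\DD$ and $h(z_n)\to h(z)$ imply $z_n\to z$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{criteria}
\begin{enumerate}
\item[(a)] If $h$ is unbounded above on $\DD\cap\BB$ for every open ball $\BB$ meeting $\DD$, then $h$ is serrated.
\item[(b)] If the pairs $(u,v)\in\DD\times\DD$ such that $\partial h(x)=\emptyset$ for all $x\in[u,v]$ are dense in $\DD\times\DD$, then $h$ is serrated.
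\item[(c)] If $\DD$ is not a singleton and $h$ is Lipschitz on $\DD\cap\BB$ for some open ball $\BB$ meeting $\DD$, then $h$ is not serrated.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use the chain $u,v',v$, where $\|v'-v\|\le\varepsilon/2$ and $h(v')\ge h(u)+L(\|v-u\|+\varepsilon)$.

(b) The case $u=v$ is trivial. Otherwise, at the price of two arbitrarily short links, we may assume that $\partial h$ is empty on $[u,v]$. After shortening the segment slightly, we may also assume that $h$ is $K$-Lipschitz on it for some $K$. Choose $\eta>0$ with $2\eta\|v-u\|\le\varepsilon$, and then $N$ with $N\eta-K\ge L(1+\eta)$.

For each $x\in[u,v]$ there is $z\in\DD$ with $h(z)<h(x)-N\|z-x\|$. Otherwise $x$ would minimize $h+N\|\cdot-x\|$, and the sum rule would give $\partial h(x)\ne\emptyset$. The same $z$ works for all points of the segment near $x$. By compactness of the segment and convexity of $h$, there is therefore $\delta_0>0$ with this property: for every $x\in[u,v]$ and $\delta\in(0,\delta_0]$, some $z\in\DD$ satisfies $\|z-x\|=\delta$ and $h(z)\le h(x)-N\delta$.

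Divide the segment by points $u=x_0,\dots,x_n=v$ into equal pieces of length $l\le\delta_0/\eta$. Let $z_i$ correspond to $x_i$ and $\delta=\eta l$. The chain $x_0,z_0,x_1,z_1,\dots,x_n$ has length at most $(1+2\eta)\|v-u\|$. The links $(x_i,z_i)$ have total length $\eta\|v-u\|$, and the others are $L$-steep because
\[
h(x_{i+1})-h(z_i)\ge(N\eta-K)l\ge L\|x_{i+1}-z_i\|.
\]

(c) Take $u\in\DD\cap\BB$ and $v\in\DD\setminus\{u\}$ so close to $u$ that every chain from $u$ of length at most $2\|v-u\|$ stays in $\BB$. If $L$ exceeds the Lipschitz constant, such a chain has no $L$-steep link of positive length. Hence the definition fails for $\varepsilon=\|v-u\|/2$.
\end{proof}

\begin{lemma}[Minty's argument]\label{minty}
Let $\TT$ be continuous, let $c,v\in\DD$ satisfy $F(c,v)<0$, and put $v_s=c+s(v-c)$. Then $F(v_s,c)>0$ for all small $s>0$.
\end{lemma}
\begin{proof}
By convexity, $F(v_s,c)\ge-s[\ip{\TT v_s}{v-c}+h(v)-h(c)]$. The bracket tends to $F(c,v)$ as $s\to0$.
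\end{proof}

\begin{lemma}[Opial; see {\cite[Lemma 2.2]{BCV}}]\label{opial}
Let $\emptyset\ne S\subset\HH$ and $x:[0,+\infty)\to\HH$. Suppose that $\lim_{t\to+\infty}\|x(t)-\bar x\|$ exists for each $\bar x\in S$, and that all weak sequential cluster points of $x$ lie in $S$. Then $x(t)$ converges weakly to a point of $S$.
\end{lemma}

\begin{lemma}\label{simplex}
Let $\mathcal K\subset\HH$ be closed, bounded, convex and not compact. Then there are $z\in\mathcal K$, $\delta>0$ and an orthonormal sequence $(e_n)_{n\ge1}$ such that $z+\delta e_n\in\mathcal K$ for all $n$.
\end{lemma}
\begin{proof}
After a translation, $0\in\mathcal K$ and there are $k_m\in\mathcal K$ with $k_m\rightharpoonup0$ and $\|k_m\|\ge\sigma>0$. We choose linearly independent $u_1,u_2,\dots$ among the $k_m$ by induction. Let $P_n$ be the orthogonal projection onto the span of $u_1,\dots,u_{n-1}$. Since $P_nk_m\to0$ as $m\to\infty$, we can choose $u_n$ with
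\[
\|P_nu_n\|\le\sigma/2,\qquad P_nu_n=\sum_{j<n}\alpha_{nj}u_j,\qquad|\alpha_{nj}|\le2^{-j}.
\]
The vectors $w_n=u_n-P_nu_n$ are pairwise orthogonal and have norm at least $\sigma/2$. Put $z=\frac13\sum_{j\ge1}2^{-j}u_j\in\mathcal K$. Then $z+\frac13w_n$ is a combination of the $u_j$ with nonnegative coefficients of sum at most $1$, so it lies in $\mathcal K$. Take $e_n=w_n/\|w_n\|$ and $\delta=\sigma/6$.
\end{proof}

\section{Main Results}\label{main}
\noindent We first determine when the generalized monotonicity notions reduce to the classical ones. We then turn to the dynamical system.

\begin{theorem}\label{rigid}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $h$ is serrated;
\item[(ii)] every Lipschitz $h$-quasimonotone operator is monotone on $\DD$;
\item[(iii)] every Lipschitz $h$-pseudomonotone operator is monotone on $\DD$;
\item[(iv)] every Lipschitz $h$-strongly pseudomonotone operator is monotone on $\DD$.
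\end{enumerate}
When they hold, every Lipschitz operator that is $h$-strongly pseudomonotone with modulus $\mu$ is $\mu$-strongly monotone on $\DD$.
\end{theorem}
\begin{proof}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

\noindent\textbf{(i) implies (ii) and the last assertion.} Let $\TT$ be $\beta$-Lipschitz. Assume either that $\mu=0$ and $\TT$ is $h$-quasimonotone, or that $\mu>0$ and $\TT$ is $h$-strongly pseudomonotone with modulus $\mu$. In both cases \eqref{sum} gives
\begin{equation}\label{almost}
F(p,r)>0\ \Longrightarrow\ \ip{\TT r-\TT p}{r-p}\ge\mu\|r-p\|^2-F(p,r).
\end{equation}
Thus $\TT$ is nearly monotone on pairs where $F$ is small and positive. For $h=0$ this is the idea behind the first-order tests of \cite{KSC}. We use serration to produce such pairs in a prescribed direction.

Suppose that $\ip{\TT v-\TT u}{v-u}<\mu\|v-u\|^2$ for some $u,v\in\DD$. For $0\le s\le\|v-u\|$ put
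\[
d=\frac{v-u}{\|v-u\|},\qquad x_s=u+sd,\qquad\tau(s)=\ip{\TT x_s}{d},\qquad\varphi(s)=h(x_s).
\]
Let $E$ be the set of $s\in(0,\|v-u\|)$ at which $\tau$ and $\varphi$ are differentiable and $\tau'(s)<\mu$. Since $\tau$ is Lipschitz and $\varphi$ is convex, $E$ has positive measure.

\noindent\emph{Step 1. There are $s\in E$ and $z\in[u,v]$ with $F(x_s,z)<0$.}
Suppose not. Then $F(x_s,x_{s'})\ge0$ for all $s,s'\in E$, which is impossible if $\mu>0$. Let $\mu=0$. For $s\in E$, the function $F(x_s,\cdot)$ attains its minimum over $[u,v]$ at $x_s$, so $\tau(s)=-\varphi'(s)$. For distinct $s,s'\in E$, quasimonotonicity forces one of $F(x_s,x_{s'})$ and $F(x_{s'},x_s)$ to vanish, say the first. Then the tangent to $\varphi$ at $s$ also supports $\varphi$ at $s'$, whence $\varphi'(s')=\varphi'(s)$. Thus $\tau$ is constant on $E$, and $\tau'=0$ at every nonisolated point of $E$. This contradicts the definition of $E$.

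Fix such $s$ and $z$, put $c=x_s$, and write $\tau'(s)=\mu-3\kappa$ with $\kappa>0$. Interchanging $u$ and $v$ does not change the derivative of $\tau$ at the point $c$. We may therefore assume that $z-c$ is a positive multiple of $d$.

\noindent\emph{Step 2. For each integer $k\ge1$ there is a $k$-steep link $(p_k,q_k)$ in $\BB(c,2/k)$, of length $l_k>0$, such that}
\begin{equation}\label{good}
\Big\|\frac{q_k-p_k}{l_k}-d\Big\|\le\frac1k,\qquad\ip{\TT q_k-\TT p_k}{d}\le(\mu-\kappa)l_k.
\end{equation}
Choose $t\in(0,1/k)$ with $c+td\in[u,v]$ and $\tau(s+t)-\tau(s)\le(\mu-2\kappa)t$. For $\varepsilon\in(0,t)$, take a chain from $c$ to $c+td$ as in the definition of serration, with $L=k$, and delete its links of length zero. It lies in $\BB(c,2/k)$. If its links have lengths $\sigma_i$ and unit directions $d_i$, then
\[
\sum_i\sigma_i\|d_i-d\|^2=2\Big(\sum_i\sigma_i-t\Big)\le2\varepsilon.
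\]
Call a link good if it is $k$-steep and $\|d_i-d\|\le1/k$. The other links have total length at most $(1+2k^2)\varepsilon$. Hence the total length $G$ of the good links satisfies $|G-t|\le(1+2k^2)\varepsilon$. If every good link violated the second inequality in \eqref{good}, summation along the chain would give
\[
(\mu-2\kappa)t\ge(\mu-\kappa)G-\beta(1+2k^2)\varepsilon.
\]
This is false for small $\varepsilon$.

\noindent\emph{Step 3. The contradiction.}
The function $F(\cdot,z)$ is upper semicontinuous on $\DD$, so $F(p_k,z)<0$ for large $k$. For large $k$ the point
\[
q_k'=p_k+l_k\frac{z-p_k}{\|z-p_k\|}
\]
lies on $[p_k,z]$, and convexity gives $F(p_k,q_k')<0$. On the other hand, $F(p_k,q_k)\ge(k-\|\TT p_k\|)l_k>0$. By continuity on segments, there is $r_k\in[q_k,q_k']$ with $0<F(p_k,r_k)\le l_k^3$.

Both $(q_k-p_k)/l_k$ and $(q_k'-p_k)/l_k$ tend to $d$. Hence $\|r_k-q_k\|=o(l_k)$ and $r_k-p_k=l_kd+o(l_k)$. By \eqref{good} and Lipschitz continuity,
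\[
\ip{\TT r_k-\TT p_k}{r_k-p_k}\le(\mu-\kappa)l_k^2+o(l_k^2).
\]
By \eqref{almost}, the left side is at least $\mu l_k^2+o(l_k^2)$. This is a contradiction.

\noindent\textbf{(iv) implies (i).} Suppose that the definition of serration fails for some $u,v,L,\varepsilon$. Then $u\ne v$. Let an $L$-steep link cost its length, and let any other link cost twice its length. For $x\in\DD$, let $f_0(x)$ be the infimum of the costs of chains from $u$ to $x$. Then $f_0$ is $2$-Lipschitz, $f_0(u)=0$, and
\[
\|v-u\|+\varepsilon\le f_0(v)\le2\|v-u\|.
\]
Extend $f_0$ to $\HH$ by the formula $\inf_{p\in\DD}\{f_0(p)+2\|x-p\|\}$, and put
\[
R=3\|v-u\|,\qquad f(x)=\min\{f_0(x),(R-\|x-u\|)_+\}.
\]
The function $f$ is nonnegative and $2$-Lipschitz, $f(u)=0$, and $f(v)=(1+2\mu)\|v-u\|$ for some $\mu>0$. Moreover,
\begin{equation}\label{onesided}
f(q)-f(p)\le\|q-p\|\quad\text{for every $L$-steep link }(p,q),
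\end{equation}
because both functions in the minimum have this property. With $d=(v-u)/\|v-u\|$ and $M=2(1+2\mu)R+2L$, define the Lipschitz operator
\[
\TT x=(1+\mu)(x-u)-(f(x)+M)d.
\]
It satisfies
\begin{equation}\label{Tform}
\ip{\TT q-\TT p}{q-p}=(1+\mu)\|q-p\|^2-(f(q)-f(p))\ip{d}{q-p}.
\end{equation}
For $(p,q)=(u,v)$ this equals $-\mu\|v-u\|^2$, so $\TT$ is not monotone on $\DD$.

We show that $\TT$ is $h$-strongly pseudomonotone with modulus $\mu$. Let $p,q\in\DD$. If the quantity \eqref{Tform} is at least $\mu\|q-p\|^2$, the required implication holds in both orders by \eqref{sum}. Otherwise
\[
(f(q)-f(p))\ip{d}{q-p}>\|q-p\|^2.
\]
Label the points so that both factors are positive. Then $f(q)-f(p)>\|q-p\|$ and $\ip{d}{q-p}>\frac12\|q-p\|$. By \eqref{onesided}, the link $(p,q)$ is not $L$-steep. Also $\|q-p\|<f(q)\le R-\|q-u\|$, so $\|p-u\|<R$ and $\|q-p\|<R$. Therefore
\[
F(p,q)<\Big((1+\mu)R-\frac M2+L\Big)\|q-p\|=-\mu R\|q-p\|\le-\mu\|q-p\|^2.
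\]
The implication for $(p,q)$ thus has a false premise, and the one for $(q,p)$ has a true conclusion. Hence (iv) fails.
\end{proof}

\begin{remark}\label{cont}
Under the hypothesis of Lemma \ref{criteria}(a), statement (ii) holds for all continuous operators. Indeed, suppose that $\TT$ is not monotone at a pair $(u,v)$. Choose $\sigma>0$ and bounded convex neighborhoods $U,V$ of $u,v$ in $\DD$ on which $\TT$ is bounded and such that $F(p,q)+F(q,p)>2\sigma$ on $U\times V$. On this convex set $F$ is unbounded above and below, and it is continuous along segments. So $F(p,q)=\sigma$ at some point. There $F(q,p)>0$ as well, and $\TT$ is not $h$-quasimonotone.
\end{remark}

\begin{assup}\label{ass}
For the study of the trajectories we suppose that
\begin{enumerate}
\item[(C$_1$)] $S\ne\emptyset$;
\item[(C$_2$)] $\TT$ is Lipschitz continuous on $\HH$ with constant $\beta>0$;
\item[(C$_3$)] $0<\lambda<1/\beta$.
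\end{enumerate}
\end{assup}

\hrule\smallskip
\noindent The Forward-Backward-Forward System for \eqref{MVI} (see \cite{Banert,BCV,NIO}).
\smallskip\hrule
\begin{equation}\label{DS}
\begin{cases}
y(t)=\prox_{\lambda h}(x(t)-\lambda\TT x(t)),\\
\dot x(t)+x(t)=y(t)+\lambda[\TT x(t)-\TT y(t)],\\
x(0)=x_0\in\HH.
\end{cases}
\end{equation}
The vector field is Lipschitz, so \eqref{DS} has a unique global solution, of class $C^1$. The next lemma is the Lyapunov estimate of \cite{BCV,NIO}, which we include for completeness.

\begin{lemma}\label{lyap}
Let Assumptions \ref{ass} and the general monotonicity condition hold. Then $\|x(t)-\bar x\|$ is nonincreasing for every $\bar x\in S$, and $x(t)-y(t)\to0$. Moreover, $w(t):=-\dot x(t)/\lambda$ belongs to $\TT y(t)+\partial h(y(t))$ and tends to $0$.
\end{lemma}
\begin{proof}
The inclusion follows from $(x-y)/\lambda-\TT x\in\partial h(y)$. It gives $\ip{w}{\bar x-y}\le F(y,\bar x)\le0$. Hence
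\[
\ip{\dot x}{x-\bar x}\le\ip{\dot x}{x-y}\le-(1-\lambda\beta)\|x-y\|^2.
\]
So $\|x-\bar x\|$ is nonincreasing and $\|x-y\|^2$ is integrable on $[0,+\infty)$. Since $x$ and $\dot x$ are bounded, $\|x-y\|^2$ is also Lipschitz in $t$, and therefore tends to $0$. Finally, $\|\dot x\|\le(1+\lambda\beta)\|x-y\|$.
\end{proof}

\begin{lemma}\label{cluster}
Let $\TT$ be Lipschitz and $h$-quasimonotone. Suppose that $y_n\rightharpoonup c$, $w_n\in\TT y_n+\partial h(y_n)$ and $w_n\to0$. Then:
\begin{enumerate}
\item[(a)] $c\in\DD$ and $h(y_n)\to h(c)$;
\item[(b)] if $h$ is nowhere flat, then $F(v,c)\le0$ for all $v\in\DD$, and $c\in S$;
\item[(c)] if $\TT y_n\rightharpoonup\TT c$, then $c\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The subgradient inequality reads
\begin{equation}\label{approx}
F(y_n,v)\ge\ip{w_n}{v-y_n}\qquad\forall v\in\DD.
\end{equation}
Fixing $v$ shows that $h(y_n)$ is bounded above. By weak lower semicontinuity, $c\in\DD$ and $h(y_n)$ is bounded. It suffices to prove the assertions along a subsequence of an arbitrary subsequence. We may thus assume that
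\[
\TT y_n\rightharpoonup\xi,\qquad h(y_n)\to\ell\ge h(c),\qquad\ip{\TT y_n}{y_n}+h(y_n)\to\alpha.
\]
Define
\[
g(v)=h(v)+\ip{\xi}{v}-\alpha,\qquad\psi(v)=\ip{\TT v}{c-v}+\ell+\ip{\xi}{v}-\alpha.
\]
The function $\psi$ is continuous on $\HH$. For $v\in\DD$ we have $F(y_n,v)\to g(v)$ and $F(v,y_n)\to\psi(v)-g(v)$. In particular $g\ge0$, by \eqref{approx}. We claim that
\begin{equation}\label{flat}
g(v_0)<\psi(v_0)\ \Longrightarrow\ g=0\text{ on }\DD\cap\BB(v_0,r)\text{ for some }r>0.
\end{equation}
Indeed, if $g(v)<\psi(v)$, then $F(v,y_n)>0$ for large $n$. Hence $F(y_n,v)\le0$, and $g(v)=0$. In particular $g(v_0)=0<\psi(v_0)$. Choose $r$ so that $\psi>\psi(v_0)/2$ on $\BB(v_0,r)$. On this ball $g$ takes no value in $(0,\psi(v_0)/2]$. For $v\in\DD\cap\BB(v_0,r)$, continuity of $g$ on $[v_0,v]$ then gives $g(v)=0$. This proves \eqref{flat}.

(a) Suppose that $\ell>h(c)$. Since $\psi(c)-g(c)=\ell-h(c)$, we can apply \eqref{flat} with $v_0=c$. Fix $s\in(0,1)$ so small that $z_n=c+s(y_n-c)\in\BB(c,r)$ for all $n$. Then $h(z_n)=\alpha-\ip{\xi}{z_n}\to h(c)$ and $F(y_n,c)\to g(c)=0$. Consequently,
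\[
F(y_n,z_n)=(1-s)F(y_n,c)+h(z_n)-(1-s)h(c)-sh(y_n)\to s(h(c)-\ell)<0.
\]
This contradicts \eqref{approx}, so (a) holds. It follows that $\psi(v)-g(v)=F(v,c)$ on $\DD$.

(b) If $F(v,c)>0$ for some $v$, then \eqref{flat} shows that $h=\alpha-\ip{\xi}{\cdot}$ on $\DD$ near $v$, which is excluded. Lemma \ref{minty} now gives $c\in S$.

(c) Suppose that $F(c,v)<0$ for some $v\in\DD$. By Lemma \ref{minty} and \eqref{flat}, $g(c+s(v-c))=0$ for small $s>0$, and hence $g(c)=0$. Since $\xi=\TT c$, we get $g(v)=g(v)-g(c)=F(c,v)<0$. This contradicts $g\ge0$.
\end{proof}

\begin{theorem}\label{conv}
Let Assumptions \ref{ass} hold, together with one of the following:
\begin{enumerate}
\item[(a)] $\TT$ is $h$-quasimonotone and $h$ is nowhere flat;
\item[(b)] $\TT$ is $h$-pseudomonotone and sequentially weakly continuous on $\DD$;
\item[(c)] $\TT$ is $h$-pseudomonotone and $h$ has the Kadec--Klee property.
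\end{enumerate}
Then $x(t)$ and $y(t)$ converge weakly to the same point $\bar x\in S$, and $h(y(t))\to h(\bar x)$. The convergence is strong whenever $h$ has the Kadec--Klee property.
\end{theorem}
\begin{proof}
The general monotonicity condition is immediate in cases (b) and (c). In case (a) it follows from Lemma \ref{cluster}(b), applied to a constant sequence in $S$ with $w_n=0$. So Lemma \ref{lyap} applies.

Let $t_n\to+\infty$ and $x(t_n)\rightharpoonup c$. Then $y_n=y(t_n)$ and $w_n=w(t_n)$ satisfy the hypotheses of Lemma \ref{cluster}. In cases (a) and (b), that lemma gives $c\in S$ directly. In case (c), Lemma \ref{cluster}(a) gives $y_n\to c$, so $\TT y_n\to\TT c$ and again $c\in S$. By Lemma \ref{opial}, $x(t)$ converges weakly to some $\bar x\in S$, and so does $y(t)$. The remaining assertions follow from Lemma \ref{cluster}(a) and $x(t)-y(t)\to0$.
\end{proof}

\begin{theorem}\label{char}
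Fix $h$, $\beta>0$ and $\lambda\in(0,1/\beta)$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $h$ is nowhere flat, or every bounded subset of $\DD$ is relatively compact in $\HH$;
\item[(ii)] for every $\beta$-Lipschitz $h$-pseudomonotone operator with $S\ne\emptyset$, every trajectory of \eqref{DS} converges weakly to a point of $S$.
\end{enumerate}
If {\rm(i)} fails, there is such an operator with a trajectory whose weak cluster points form a circle disjoint from $S$.
\end{theorem}
\begin{proof}
If bounded subsets of $\DD$ are relatively compact, then $h$ has the Kadec--Klee property. Hence (i)$\Rightarrow$(ii) follows from Theorem \ref{conv}.

Suppose that (i) fails. Near a flat piece of $h$, our operator will be a skew operator multiplied by a positive function, a known type of pseudomonotone map \cite{BHS}, \cite[Example 2.1]{BCV}. The main difficulty is to keep the trajectory inside the flat piece, which may have empty interior.

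\noindent\emph{Step 1. Normalization.}
Let $h=\alpha-\ip{\xi}{\cdot}$ on $\DD\cap\BB(v_0,6\rho)$, where $v_0\in\DD$ and $\rho>0$. Replacing $(\TT,h)$ by $(\TT-\xi,h+\ip{\xi}{\cdot}-\alpha)$ changes neither $F$ nor \eqref{DS}. We may thus assume that $h=0$ on this set, and then $h\ge0$ by convexity.

The set $\mathcal K=\{v:h(v)\le0,\ \|v-v_0\|\le3\rho\}$ is closed, bounded and convex. It contains a homothetic copy of each bounded subset of $\DD$, so it is not compact. Apply Lemma \ref{simplex} and relabel the orthonormal vectors as $e'$, $e''$ and $(e_n)_{n\in\ZZ}$. Move the origin to the point $z+\frac\delta4(e'+e'')\in\mathcal K$. Then $h$ vanishes on $\DD\cap\BB(0,3\rho)$ and on the set
\[
\Sigma=\Big\{\alpha'e'+\alpha''e''+\sum_{n\in\ZZ}\gamma_ne_n:\ |\alpha'|,|\alpha''|\le\frac\delta8,\ \gamma_n\ge0,\ \sum_n\gamma_n\le\frac\delta4\Big\}\subset\mathcal K.
\]

\noindent\emph{Step 2. A skew operator with an orbit in $\Sigma$.}
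Let $\HH_1$ be the closed span of the $e_n$, and let $Q$ be the orthogonal projection onto it. Write the coordinates of $x\in\HH_1$ as $\ip{x}{e_n}=\int_{-\pi}^{\pi}\hat x(\omega)\ee^{in\omega}d\omega$. On $\HH_1$, let $J$ multiply $\hat x$ by $i\omega\mathbf 1_{[-1,1]}(\omega)$; this preserves real sequences. Put $Je'=e''$ and $Je''=-e'$, and let $J=0$ on the orthogonal complement of all these vectors. Then $J^*=-J$ and $\|J\|\le1$. For $b\in[0,1]$, define
\[
f_b(s)=\int_{-1}^1\frac{1-|\omega|}{1+\omega^2}\,\ee^{-b\omega^2}\ee^{is\omega}\,d\omega.
\]
The function $f_0$ is the convolution of the Fej\'er kernel $(2\sin(s/2)/s)^2$ with $\frac12\ee^{-|s|}$. For $b>0$, $f_b$ is the convolution of $f_0$ with the centered Gaussian density of variance $2b$. Hence $f_b>0$, $|f_b'|\le f_b$ and $\int_\RR f_0=2\pi$. In particular $f_0(s+r)\le\ee^{|r|}f_0(s)$, which gives
\begin{equation}\label{harnack}
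f_b\le2\ee^bf_0\le6f_0,\qquad\sum_{n\in\ZZ}f_0(n-a)\le2\pi\ee<18\quad(a\in\RR).
\end{equation}

Let $x_0=\eta\big(e'+\sum_nf_0(n)e_n\big)$, with $\eta>0$ so small that $216\eta\le\delta/4$ and $\|x_0\|\le\rho/4$. Put $X(a,b)=\exp(-aJ+bJ^2)x_0$ for $a,b\in\RR$. For $b\in[0,1]$,
\begin{equation}\label{X}
X(a,b)=\eta\ee^{-b}(\cos a\;e'-\sin a\;e'')+\eta\sum_nf_b(n-a)e_n.
\end{equation}
For $\gamma\in[0,1]$, the $e_n$-coordinate of $(I-\gamma J)X(a,b)$ is $\eta(f_b-\gamma f_b')(n-a)$, which lies in $[0,12\eta f_0(n-a)]$. By \eqref{harnack} and the choice of $\eta$, for all $a\in\RR$ and $b,\gamma\in[0,1]$,
\begin{equation}\label{inside}
(I-\gamma J)X(a,b)\in\Sigma,\qquad\|(I-\gamma J)X(a,b)\|\le\rho/2.
\end{equation}
By Parseval's identity, also $\|QX(a,b)\|\ge\kappa:=\ee^{-1}\|Qx_0\|>0$.

\noindent\emph{Step 3. The operator.}
Let $P$ be the projection onto the closed ball of radius $\rho$ about $0$. The operator $A=J+I-P$ is monotone and Lipschitz, and it equals $J$ on that ball. Define
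\[
\phi(x)=\min\Big\{1,\ \sum_n2^{-|n|}|\ip{x}{e_n}|+(\kappa-\|Qx\|)_++\Big(\frac{2\|x\|}\rho-1\Big)_+\Big\}.
\]
This function is Lipschitz and equals $1$ when $\|x\|\ge\rho$. It is strictly positive, because the sum vanishes only when $Qx=0$. The operator $\phi A=A-(1-\phi)A$ is Lipschitz on $\HH$, since $1-\phi$ has bounded support. By Step 2, for $b\in[0,1]$,
\begin{equation}\label{m}
\phi(X(a,b))\le m(a):=6\eta\sum_n2^{-|n|}f_0(n-a),\qquad\int_\RR m<+\infty.
\end{equation}
Set $\TT=\theta\phi A$, with $\theta>0$ so small that $\TT$ is $\beta$-Lipschitz, $\lambda\theta\le1$ and $\lambda\theta\int_\RR m\le\frac12$. Since $\TT0=0$ and $0$ minimizes $h$, we have $0\in S$.

To verify $h$-pseudomonotonicity, take $u,v\in\DD$ with $\|u\|\le\|v\|$. We check the implication in both orders.
\begin{itemize}
\item If $\|u\|\ge\rho$, then $\TT=\theta A$ at both points, and \eqref{sum} applies.
\item If $\|v\|<3\rho$, then $h(u)=h(v)=0$. So $F(u,v)$ and $F(v,u)$ are positive multiples of $\ip{Au}{v-u}$ and $\ip{Av}{u-v}$, and these two numbers have a nonpositive sum.
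\item If $\|u\|<\rho$ and $\|v\|\ge3\rho$, then $\ip{Av}{v-u}\ge(\|v\|-\rho)^2-\rho\|v\|>0$ and $h(u)=0\le h(v)$. So $F(v,u)<0$, which settles both orders.
\end{itemize}

\noindent\emph{Step 4. The trajectory.}
Write $X=X(a,b)$ and $Y=(I-\lambda\theta\phi(X)J)X$. Consider the planar system
\[
\dot a=\lambda\theta\phi(Y),\qquad\dot b=\lambda^2\theta^2\phi(X)\phi(Y),\qquad a(0)=b(0)=0.
\]
Its right side is bounded, positive and locally Lipschitz, so it has a global solution with $a$ and $b$ increasing. As long as $b\le1$, \eqref{m} gives $\dot b\le\lambda\theta m(a)\dot a$, and hence $b\le\frac12$. Thus $b(t)$ increases to a limit $b_\infty\le\frac12$. If $a$ were bounded, $Y$ would converge strongly and $\dot a$ would have a positive limit, which is absurd. So $a(t)\to+\infty$.

Put $x(t)=X(a(t),b(t))$. By \eqref{inside}, $A$ agrees with $J$ at $X$ and $Y$, and $x-\lambda\TT x=Y\in\Sigma$. Since $Y$ minimizes $h$, we have $\prox_{\lambda h}(x-\lambda\TT x)=Y$. Furthermore,
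\[
\dot x=(-\dot aJ+\dot bJ^2)X=-\dot aJY=-\lambda\TT Y=Y-x+\lambda(\TT x-\TT Y).
\]
So $x$ solves \eqref{DS}.

By the Riemann--Lebesgue lemma, $f_0$ vanishes at infinity. Hence \eqref{harnack} and \eqref{X} give $Qx(t)\rightharpoonup0$. The weak cluster points of $x(t)$ therefore form the circle of radius $\eta\ee^{-b_\infty}$ about $0$ in the plane of $e'$ and $e''$. For a point $c$ of this circle, both $c$ and $-Jc$ lie in $\Sigma$, and
\[
F(c,-Jc)=-\theta\phi(c)\|c\|^2<0.
\]
Thus $c\notin S$.
\end{proof}

\begin{remark}
Explicit discretization of \eqref{DS} with unit step gives Tseng's method \cite{Tseng},
\[
y_n=\prox_{\lambda h}(x_n-\lambda\TT x_n),\qquad x_{n+1}=y_n+\lambda(\TT x_n-\TT y_n).
\]
Here $w_n=(x_n-x_{n+1})/\lambda\in\TT y_n+\partial h(y_n)$. The general monotonicity condition gives $\ip{w_n}{y_n-\bar x}\ge0$ for $\bar x\in S$, and so
\begin{align*}
\|x_{n+1}-\bar x\|^2-\|x_n-\bar x\|^2&\le\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2\\
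&\le-(1-\lambda^2\beta^2)\|x_n-y_n\|^2.
\end{align*}
With this estimate in place of Lemma \ref{lyap}, and with the discrete Opial lemma, the proof of Theorem \ref{conv} applies to the iterates unchanged.
\end{remark}

\section{Illustrative Examples}\label{examples}
\noindent In finite dimensions, statement (i) of Theorem \ref{char} always holds. Also, $h$ is locally Lipschitz on the relative interior of $\DD$, so it is not serrated unless $\DD$ is a singleton. Our examples are therefore infinite dimensional, and we treat them analytically.

\begin{example}
Suppose that $\DD\ne\{0\}$ is a linear subspace. Then \emph{$h$ is serrated if and only if $\DD$ is not closed.} Indeed, if $\DD$ is closed, $h$ is a finite lower semicontinuous convex function on the Hilbert space $\DD$. It is then locally Lipschitz there, and Lemma \ref{criteria}(c) applies. Conversely, if $h$ is bounded above on a nonempty set $\DD\cap\BB$, lower semicontinuity gives $\overline\DD\cap\BB\subset\DD$, and hence $\DD=\overline\DD$. So Lemma \ref{criteria}(a) applies when $\DD$ is not closed.

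This covers the $\ell^1$-norm on $\ell^2$, the total variation and the Dirichlet energy on $L^2(0,1)$, and the nuclear norm on the Hilbert--Schmidt operators of $\ell^2$. For each of them, every continuous $h$-quasimonotone operator is monotone on $\DD$ by Remark \ref{cont}, and thus on $\HH$ by density.
\end{example}

\begin{example}
Let $\dim\HH=\infty$ and $h=\eta\|\cdot\|$ with $\eta>0$. This function is Lipschitz, so nonmonotone Lipschitz $h$-pseudomonotone operators exist. It is also nowhere flat and has the Kadec--Klee property. Under Assumptions \ref{ass}, all trajectories therefore converge strongly for every $h$-quasimonotone operator, however small $\eta$ is.

By contrast, $h=\delta_\CC$ is flat on its whole domain. For the VIP, statement (ii) of Theorem \ref{char} holds exactly when bounded subsets of $\CC$ are relatively compact.
\end{example}

\begin{example}\label{integral}
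Let $\HH=L^2(0,1)$ and $h(x)=\int_0^1j(x(s))\,ds$, where $j:\RR\to(-\infty,+\infty]$ is convex and lower semicontinuous, and its domain has nonempty interior. We claim that:
\begin{enumerate}
\item[(a)] $h$ is nowhere flat if and only if $j$ is not affine on its domain;
\item[(b)] $h$ is serrated if and only if $\Lambda:=\sup|j'(r)|/(1+|r|)=+\infty$, the supremum being over the interior points of the domain at which $j$ is differentiable.
\end{enumerate}

For (a), if $j$ is affine on its domain, then $h$ agrees on $\DD$ with a continuous affine function. Otherwise there are $r,r'$ in the domain with $j(\frac{r+r'}2)<\frac12(j(r)+j(r'))$. Redefine a given $x\in\DD$ to be $r$, respectively $r'$, on a set of small positive measure. This gives a segment in $\DD$, arbitrarily close to $x$, on which $h$ is not affine.

For (b), if $\Lambda<+\infty$, then $|j(r)-j(r')|\le\Lambda(1+|r|+|r'|)|r-r'|$ on the domain of $j$. So $h$ is Lipschitz on bounded subsets of $\DD$ and is not serrated. If $\Lambda=+\infty$, choose $r_k$ with $|j'(r_k)|\ge2^k(1+|r_k|)$ for $k\ge1$, and disjoint sets $A_k\subset(0,1)$ of measure $m_k=|j'(r_k)|^{-2}\le4^{-k}$. For $u\in\DD$, let $u^N$ equal $r_k$ on $A_k$ for all $k\ge N$, and $u$ elsewhere. The inequalities
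\[
m_kr_k^2\le4^{-k},\qquad j(r_k)\le j(r_1)+|j'(r_k)|\,|r_k-r_1|
\]
show that $u^N\in\DD$ and $u^N\to u$. Every point of $[u^N,v^N]$ equals $r_k$ on $A_k$ for $k\ge N$. A subgradient $\xi$ of $h$ at such a point would satisfy $\int_{A_k}\xi=m_kj'(r_k)$, as one sees by differentiating in the direction $\mathbf 1_{A_k}$. Then $\int_{A_k}\xi^2\ge1$ for all $k\ge N$, which is impossible. So Lemma \ref{criteria}(b) applies.

The set $\DD$ contains all measurable functions with values in two fixed points of the domain of $j$, so it has bounded subsets that are not relatively compact. For Lipschitz operators and solvable problems, Theorems \ref{rigid} and \ref{char} give the following classification.
\begin{center}\small
\begin{tabular}{llcc}
\hline
Integrand & Examples of $j(r)$ & $h$-pseudomonotone & Trajectories always\\
 & & implies monotone & converge weakly\\
\hline
$\Lambda=+\infty$ & $r\log r$; $|r|^p$, $p>2$ & yes & yes\\
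$\Lambda<+\infty$, not affine & $r_+$; $|r|^p$, $1\le p\le2$ & no & yes\\
affine on its domain & $0$; $\delta_{[0,1]}$; $\delta_{[0,+\infty)}$ & no & no\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
In Theorem \ref{rigid}, ``serrated'' cannot be replaced by ``nowhere locally Lipschitz on $\DD$''. Let $(s_n)_{n\ge1}$ be dense in $[0,1]$ and let $\delta_n=2^{-n-2}$. In $\RR\times\ell^2$, put
\[
\DD=[0,1]\times\prod_n[0,4^{-n}\delta_n],\qquad h(s,\zeta)=\sum_n2^{-n}\max\{|s-s_n|,4^n\zeta_n\}\quad\text{on }\DD.
\]
Then $h$ is convex and continuous on the compact set $\DD$. At $s=s_n$ it has slope $2^n$ in the variable $\zeta_n$, so it is nowhere locally Lipschitz on $\DD$.

The set $E=[0,1]\setminus\bigcup_n(s_n-\delta_n,s_n+\delta_n)$ has measure at least $\frac12$. Write $h=h_0+h_1$, where $h_0(s)=\sum_n2^{-n}|s-s_n|$ is $1$-Lipschitz and
\[
0\le h_1(s,\zeta)\le\sum_n2^{-n}(\delta_n-|s-s_n|)_+\le\operatorname{dist}(s,E).
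\]
A $2$-steep link ending at $(s,\zeta)$ thus has length at most $\operatorname{dist}(s,E)$. The projection of its segment onto the first coordinate meets $E$ in at most one point. In any chain from $(0,0)$ to $(1,0)$, the remaining links must therefore have total length at least $\frac12$. So $h$ is not serrated.
\end{example}

\section{Conclusion}\label{concl}
\noindent We have shown that convex functions whose domain has a bounded subset that is not relatively compact fall into three classes. If $h$ is serrated, Lipschitz $h$-pseudomonotone operators are simply monotone on $\DD$. If $h$ is nowhere flat but not serrated, they form a strictly larger class, and the forward-backward-forward system solves every solvable problem in it without weak continuity. If $h$ has a flat piece, the class is again larger, but the trajectories may fail to converge, and sequential weak continuity restores convergence. Two questions are not settled here: which $h$ force monotonicity of merely continuous $h$-pseudomonotone operators, and which $h$ force strong convergence of all trajectories. Remark \ref{cont} and Theorem \ref{conv} give sufficient conditions for these.

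\end{document}
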